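\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,setspace}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Folded Stochastic Frontier Models]{Identification and Root-$n$ Estimation of Folded Stochastic Frontier Models with Endogeneity and Unknown Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the stochastic frontier model of Centorrino and P\'erez-Urdiales (2023), inefficiency is the absolute value of a normal shock plus an index of control functions. We show that, when this index varies, neither the shock nor the noise needs a parametric distribution. First, under independent errors, a positive continuous shock density and the usual rank condition, one cross-section identifies a nonparametric frontier and the laws of noise and inefficiency. With a full-range index and further regularity, an unknown even function can replace the absolute value. Second, for the absolute value model with a polynomial frontier and a full-range linear index, we give a $\sqrt n$-asymptotically normal estimator of the frontier, including its level, under moment and rank conditions. If the index has a regular density, the distribution function of baseline inefficiency is also $\sqrt n$-estimable at each point, however smooth the unknown noise is. Third, with one normal control function and a smooth shock density satisfying a curvature condition, the minimax error for the frontier level has exact order $\min\{1,n^{-1/2}r^{-4}\}$, where the small number $r$ measures the endogeneity of inefficiency.
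\end{abstract}

\maketitle
\onehalfspacing

\section{Introduction}

Stochastic frontier analysis splits a residual into noise and inefficiency. Since Aigner et al.\ (1977), the split has usually been made by giving each component a parametric distribution. Methods for endogenous regressors follow this practice (Amsler et al., 2016; see Centorrino and Parmeter, 2026, for a survey). In particular, Amsler et al.\ (2017) and Centorrino and P\'erez-Urdiales (2023, henceforth CPU), who let inputs depend on inefficiency, take noise to be normal and inefficiency to be half-normal. Economic theory does not deliver these shapes, and conclusions about efficiency can be sensitive to them (Acerenza and Rosas, 2026). One would like to measure inefficiency without them.

In this paper we show that the construction of CPU makes this possible. They write inefficiency as $|S+e|$, where $S$ is an index of control functions and $e$ is a normal shock. They choose this \emph{fold} to obtain a likelihood in closed form. We keep the fold and drop normality. When $S$ varies, it moves the law of $e$ across the fold and leaves the law of the noise unchanged. The endogeneity of inefficiency therefore separates the two components. We prove three main results.

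The first is nonparametric identification (Theorem \ref{thm:id}). Suppose that the errors are independent, that $e$ has a positive continuous density, and that the index varies along some path on which the environmental variables are fixed. Then the noise law, the conditional law of inefficiency and, under the usual control function rank condition, the frontier are identified. The frontier and the index may be unknown continuous functions, and the noise may have any law with mean zero. If the index covers the real line and further regularity conditions hold, the absolute value may be replaced by an unknown even link. For a linear index, the link need not be even.

The second is estimation at the parametric rate (Theorems \ref{thm:frontier} and \ref{thm:cdf}). Here we use the absolute value, a linear index with full range, a polynomial frontier such as the Cobb--Douglas or the translog, and moment and rank conditions. Squaring the residual removes the fold and gives a moment restriction that involves the error laws only through two moments. This yields a $\sqrt n$-asymptotically normal estimator of the frontier and of mean inefficiency. If the index has a regular density, the distribution function of $|S+e|$ is a weighted mean of the residuals, and we estimate it at rate $\sqrt n$ at each point. No deconvolution is needed, so the smoothness of the noise plays no role.

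The third says how much endogeneity is needed (Theorem \ref{thm:weak}). With one normal control function, and under smoothness and curvature conditions on the density of $e$, let $r$ be the size of the index coefficient. For small $r$, the minimax error for the frontier level has exact order $\min\{1,n^{-1/2}r^{-4}\}$. Uniformly consistent estimation is thus possible if and only if $n^{1/8}r\to\infty$. We also derive exact formulas that express firm-level efficiency scores through the conditional distribution of the residual.

Earlier cross-sectional methods that leave the law of inefficiency free typically restrict the noise, to be normal (Schwarz and Van Bellegem, 2010; Kneip et al., 2015) or symmetric (Florens et al., 2020). With normal noise, the optimal rate for the frontier is logarithmic (Goldenshluger and Tsybakov, 2004). Simar et al.\ (1994) avoid distributional assumptions by fitting a parametric scaling function by least squares. Their method recovers mean inefficiency but not its distribution, and it needs environmental variables, which we do not. Ben-Moshe and Genesove (2025) identify a frontier with endogenous inputs from a support condition. To deal with noise, they use panel data and either moment bounds or a parametric fit. Our general model is also a regression with Berkson error. Schennach (2013) identifies such regressions with an additional measurement, and Wang (2004) estimates them from two conditional moments when the law of the Berkson error is parametric. We know of no earlier $\sqrt n$ result for the distribution of inefficiency in a cross-section with both error laws unspecified.

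Section \ref{sec:model} treats identification, estimation and technical efficiency. Section \ref{sec:weak} treats weak endogeneity, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{sec:app}.

\section{Statistical Model}\label{sec:model}

We observe log output $Y$, inputs $X\in\R^p$, environmental variables $Z\in\R^k$ with $k\ge0$, and instruments $W$, which include a constant. Write $D=(X,Z,W)$. The control functions $\eta$ are the errors in the regression
\[
(X',Z')'=\Gamma W+\eta .
\]
Output is $Y=m(X)+V-U$. The two-sided error is $V=b(\eta)+v$, with $Eb(\eta)=Ev=0$, and we call $v$ the noise. Setting $\mu(D)=m(X)+b(\eta)$, our general model is
\begin{equation}\label{eq:general}
Y=\mu(D)+v-U,\qquad U=\psi\big(Z,\,s(D)+e\big).
\end{equation}
The function $\mu$, the index $s$, the link $\psi\ge0$ and the laws of $v$ and $e$ are unknown.

For estimation we use the \emph{linear folded model}
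\begin{equation}\label{eq:linear}
Y=P(X)'\beta+b'\eta+v-gU_0,\qquad U_0=|S+e|,\qquad S=a'\eta,\qquad g=\exp(Z'\delta).
\end{equation}
Here $P(X)$ is a known vector of monomials that includes the constant, $U=gU_0$, and $g=1$ if $k=0$. For these forms of the frontier and of the scaling function, the model of CPU is the special case in which $\eta$, $v$ and $e$ are independent centered normal variables. In their notation $a=\sigma_UD_\eta^{-1}C_\eta^{-1}\rho_U$. Thus $a\neq0$ exactly when their dependence parameter $\rho_U$ is not zero.

\subsection{Identification}

A \emph{structure} is a choice of the five unknown objects in \eqref{eq:general}.

\begin{assumption}\label{ass:np}~
\begin{itemize}
\item[(i)] $D$, $v$ and $e$ are mutually independent, and $Ev=0$.
\item[(ii)] $e$ has a continuous and strictly positive density $f$.
\item[(iii)] $\mu$, $s$ and $\psi$ are continuous. For each value of $Z$, $\psi(Z,0)=0$ and $\inf_{|x|\ge x_0}\psi(Z,x)>0$ for all $x_0>0$.
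\end{itemize}
\end{assumption}

Fix a continuous path $\tau\mapsto d(\tau)$, $\tau\in\R$, in the support of $D$ along which $Z$ is constant. For instance, one may vary a single input. Write $s_\tau=s(d(\tau))$. We consider three classes of structures.
\begin{itemize}
\item[(a)] \emph{Absolute value link, unknown index.} $\psi(Z,x)=g(Z)|x|$ for an unknown function $g$.
\item[(b)] \emph{Unknown even link, unknown index.} $\psi(Z,\cdot)$ is even. The map $\tau\mapsto s_\tau$ is continuously differentiable, strictly monotone and onto $\R$. The density $f$ has a bounded continuous second derivative and is constant on no interval. The characteristic function of $e$ has no zeros.
\item[(c)] \emph{Unknown link, linear index.} The map $\tau\mapsto s_\tau$ is affine and not constant. The characteristic function of $e$ has no zeros.
\end{itemize}

\begin{theorem}\label{thm:id}
Let two structures satisfy Assumption \ref{ass:np}, belong to the same class (a), (b) or (c), and generate the same law of $(Y,D)$. In class (a), suppose that $s_\tau$ is not constant in at least one of them. Then they have the same function $\mu$ on the support of $D$, the same law of $v$, and the same conditional law of $U$ given $D$.
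\end{theorem}

Mean inefficiency and the scores $E[\exp(-U)\mid Y,D]$ are therefore identified. The frontier $m$ is identified from $\mu$ under the condition of Newey et al.\ (1999), namely that a function of $X$ can equal a function of $\eta$ only if both are constant. If $V$ is known to be exogenous, then $m=\mu$, and no instrument is needed even though inputs depend on inefficiency.

Class (a) needs no large support: an arbitrarily short path suffices. Classes (b) and (c) show that identification does not come from knowing the link. They also dispense with the scaling property. Variation in the index cannot simply be dropped, as the case $r=0$ of Theorem \ref{thm:weak} shows.

\subsection{Estimation and Inference}

We now work with an iid sample of size $n$ from \eqref{eq:linear}. Let
\[
Q=(P(X)',\eta')',\qquad \pi=(\beta',b')',\qquad \eps=Y-Q'\pi=v-g|S+e| .
\]
The next assumption replaces Assumption \ref{ass:np}.

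\begin{assumption}\label{ass:lin}~
\begin{itemize}
\item[(i)] $W$, $\eta$ and the pair $(v,e)$ are mutually independent, $E\eta=0$, $E[v\mid e]=0$, and $E[v^4+e^4]<\infty$.
\item[(ii)] $\|D\|$ and $\exp\|Z\|$ have moments of all orders, and $E[WW']$ and $E[QQ']$ are nonsingular.
\item[(iii)] For some vector $\bar d$, the support of $D$ is invariant under the translations $D\mapsto D+t\bar d$, $t\in\R$. These translations change $S$ and do not change $Z$.
\item[(iv)] Either $k=0$ or $\delta\ne0$.
\end{itemize}
\end{assumption}

Part (i) weakens the conditional independence assumption of CPU to mean independence. The errors may be skewed or discrete, and the variance of the noise may depend on $e$. Part (iii) holds if $\eta$ has full support and $a$ puts nonzero weight on the control function of some input.

Let $M(s)=E|s+e|$, $\kappa_0=Ev^2$, $\kappa_1=Ee$ and $\kappa_2=E[e^2]$. Then
\begin{equation}\label{eq:moments}
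E[\eps\mid D]=-gM(S),\qquad E[\eps^2\mid D]=\kappa_0+g^2(S^2+2\kappa_1S+\kappa_2).
\end{equation}
The second equation is free of the unknown function $M$. That even moments undo a fold is an old observation (Elandt, 1961). The new point is that it locates the frontier. If $\pi$ is wrong, the mean squared residual contains a multiple of $M(S)$. No polynomial can absorb this term, because $M$ has slopes $-1$ and $+1$ at the two ends of the line.

Put $\theta=(\pi,\delta,a,\kappa_0,\kappa_1,\kappa_2)$. If $k=0$, delete $\delta$ and absorb $\kappa_2$ into $\kappa_0$. Define
\[
R(\theta,\Gamma)=(Y-Q'\pi)^2-\kappa_0-\exp(2Z'\delta)(S^2+2\kappa_1S+\kappa_2),
\]
where $Q$ and $S$ are evaluated at $(\theta,\Gamma)$. As in CPU, a sign must be normalized. Let $\Theta$ be a compact set that contains the true value $\theta_0$ in its interior and excludes the point obtained from $\theta_0$ by changing the sign of $(a,\kappa_1)$. With $\hat\Gamma$ the least squares estimator, set
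\begin{equation}\label{eq:est}
\hat\theta\in\argmin_{\theta\in\Theta}\ \sum_{i,j=1}^nR_i(\theta,\hat\Gamma)R_j(\theta,\hat\Gamma)\exp\big(-\|D_i-D_j\|^2/2\big).
\end{equation}
This is an integrated conditional moment criterion (Bierens, 1982; Dom\'inguez and Lobato, 2004; Lavergne and Patilea, 2013). Hats on $\eps_i$, $g_i$ and $S_i$ denote evaluation at $(\hat\theta,\hat\Gamma)$.

\begin{theorem}\label{thm:frontier}
In model \eqref{eq:linear}, under Assumption \ref{ass:lin}, $\theta_0$ is the only point of $\Theta$ at which $E[R(\theta,\Gamma)\mid D]=0$. The estimator $\hat\theta$, and the estimator $-n^{-1}\sum_i\hat\eps_i$ of $EU$, are $\sqrt n$-consistent, asymptotically linear and jointly asymptotically normal.
\end{theorem}

The influence function of $\hat\theta$ is given by \eqref{eq:influence}. Its Jacobian is proved to have full rank for every pair of error laws allowed by Assumption \ref{ass:lin}.

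We turn to $F(u)=P(U_0\le u)$, the distribution that CPU take to be half-normal. Fix $u>0$.

\begin{assumption}\label{ass:dens}
$S$ has a positive and absolutely continuous density $f_S$, and
\[
\omega_u(s)=\frac{f_S'(s+u)-f_S'(s-u)}{2f_S(s)}
\]
satisfies $E|\omega_u(S)|^3<\infty$. The map $(\tilde a,x)\mapsto P(\tilde a'\eta\le x)$ is Lipschitz for $\tilde a$ near $a$ and $x\in\R$.
\end{assumption}

This assumption concerns the control functions and places no restriction on $v$ or $e$. It holds when $\eta$ is normal, and its moment condition holds whenever $\log f_S$ is Lipschitz. With $T=-\eps/g$, we prove that
\begin{equation}\label{eq:cdf}
F(u)=E[T\,\omega_u(S)].
\end{equation}
The distribution of inefficiency is thus an average derivative in the sense of Stoker (1986).

When $f_S$ is unknown we choose the weights by the minimax linear method (Donoho, 1994; Hirshberg and Wager, 2021). Set aside $N=\lfloor n/2\rfloor$ observations, labeled $1,\dots,N$, and compute $(\hat\theta,\hat\Gamma)$ from the others. Let
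\[
\hat K(x)=\frac1N\sum_{i\le N}1\{|\hat S_i+x|\le u\},\qquad
B(w)=\sup_{x\in\R}\frac{\big|\sum_{i\le N}w_i|\hat S_i+x|-\hat K(x)\big|}{1+|x|}.
\]
Let $\hat w\in\R^N$ minimize the strictly convex function $\sum_iw_i^2(1+\hat g_i^{-2})+B(w)^2$, and put
\[
\hat F(u)=\sum_{i\le N}\hat w_i\hat T_i,\qquad \hat T_i=-\hat\eps_i/\hat g_i .
\]
There is no smoothing parameter. If $\eta$ is normal and $\sigma^2=\Var S$, the weights are explicit:
\begin{equation}\label{eq:gaussw}
\omega_u(s;\sigma)=\sigma^{-2}\exp\Big(-\frac{u^2}{2\sigma^2}\Big)\Big\{s\sinh\frac{us}{\sigma^2}-u\cosh\frac{us}{\sigma^2}\Big\}.
\end{equation}
In that case we may use the whole sample and set $\tilde F(u)=n^{-1}\sum_i\hat T_i\,\omega_u(\hat S_i;\hat\sigma)$, where $\hat\sigma^2=n^{-1}\sum_i\hat S_i^2$.

\begin{theorem}\label{thm:cdf}
In model \eqref{eq:linear}, let Assumption \ref{ass:lin} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass:dens}, equation \eqref{eq:cdf} holds and $\hat F(u)-F(u)=O_P(n^{-1/2})$.
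\item[(ii)] If $\eta$ is normal then, for each $\bar u<\infty$, $\sqrt n(\tilde F-F)$ converges weakly in $C[0,\bar u]$ to a centered Gaussian process, jointly with $\sqrt n(\hat\theta-\theta_0)$.
\end{itemize}
\end{theorem}

The half-normal specification can therefore be compared with a $\sqrt n$-consistent estimate that does not use any model for the noise. CPU list such a check among their open problems.

\subsection{Technical Efficiency}

The scores of Jondrow et al.\ (1982) and Battese and Coelli (1988) are usually computed from the two error densities. In the folded model they can be read directly from the law of the residual, in the spirit of Tweedie's formula (Efron, 2011). Fix $Z$, and hence $g$. Let $f_\eps(y|s)$ and $G(y|s)$ be the density and the survival function of $v-g|s+e|$, that is, of $\eps$ given $Z$ and $S=s$.

\begin{proposition}\label{prop:scores}
In model \eqref{eq:linear}, let $(v,e)$ be independent of $D$ and have any joint density with $E|e|<\infty$. For each $s$ and almost every $y$ with $f_\eps(y|s)>0$, writing $y_t=y+g|t-s|$,
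\begin{align*}
E[U\mid \eps=y,S=s,Z]&=\frac{g\int_\R f_\eps(y_t|t)\,dt-G(y|s)}{f_\eps(y|s)},\\
1-E[\exp(-U)\mid \eps=y,S=s,Z]&=\frac{g\int_\R \exp(-g|t-s|)\{f_\eps(y_t|t)+\frac12G(y_t|t)\}\,dt-G(y|s)}{f_\eps(y|s)} .
\end{align*}
\end{proposition}

Under Assumption \ref{ass:lin}, the right-hand sides are identified. So is the joint law of $(v,e)$, because
\[
G(y|s)=P(v-ge>y+gs,\ v+ge>y-gs).
\]
The independence of the two errors is therefore testable. This last identity shows that the folded model has the form of a Roy model with unobserved sector. Heckman and Honor\'e (1990) use price variation in the same way.

Mean technical efficiency has a closed form when $\eta$ is normal. Let $\eta_Z$ be the control functions of $Z$, and put $\varsigma^2=\Var(S\mid\eta_Z)$ and $\zeta=(S-E[S\mid\eta_Z])/\varsigma$. If $k=0$ there is no conditioning.

\begin{proposition}\label{prop:mean}
In model \eqref{eq:linear}, let Assumption \ref{ass:lin} hold, with $\eta$ normal, $\varsigma>0$, $v$ independent of $e$, and $E\exp(2v)<\infty$. Then
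\[
E\exp(-U)=\frac{E[\exp(\eps)]\ E[\eps(\zeta^2-1)]}{E[\exp(\eps)(\zeta^2-1-\varsigma^2g^2)]}.
\]
The denominator is not zero, and the sample analogue is $\sqrt n$-asymptotically normal.
\end{proposition}

\section{Weak Endogeneity}\label{sec:weak}

CPU show that their estimator behaves irregularly at $\rho_U=0$, where they obtain the rate $n^{1/4}$ for $\rho_U$. Without parametric error laws, the frontier level itself becomes hard to estimate near that point. To isolate this effect, we remove the slopes and the first stage, and suppose that we observe $n$ iid copies of $(Y,\eta)$ with
\begin{equation}\label{eq:weak}
Y=\alpha+b\eta+v-U,\qquad U=|a\eta+e|,\qquad \eta\sim N(0,1).
\end{equation}
Here $\eta$, $v$ and $e$ are independent and $Ev=0$. Given a constant $\bar C$, let $\mathcal P(r)$ be the set of such structures with the following properties.
\begin{itemize}
\item[(i)] $r/2\le|a|\le r$, and $|\alpha|$, $|b|$, $E[v^4]$ and $E[e^4]$ are at most $\bar C$.
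\item[(ii)] The density $f$ of $e$ and its first two derivatives are bounded by $\bar C$, and $f''$ is $\bar C$-Lipschitz.
\item[(iii)] $4f'(0)^2-3f(0)f''(0)\ge1/\bar C$.
\end{itemize}
The left side of (iii) is positive whenever $(\log f)''(0)<0$. Any given normal laws for $e$ and $v$ are therefore allowed once $\bar C$ is large.

\begin{theorem}\label{thm:weak}
For each sufficiently large $\bar C$ there are $r_0,c_1,c_2>0$ such that, for all $n\ge1$ and $0\le r\le r_0$,
\[
c_1\min\Big\{1,\frac1{\sqrt n\,r^4}\Big\}\ \le\ \inf_{\hat\alpha}\ \sup_{\mathcal P(r)}E|\hat\alpha-\alpha|\ \le\ c_2\min\Big\{1,\frac1{\sqrt n\,r^4}\Big\},
\]
where the infimum is over all estimators and $1/0=\infty$. The same bounds hold for $EU$. The upper bound is attained by an estimator that does not depend on $r$. At $r=0$, neither $\alpha$ nor $EU$ is identified.
\end{theorem}

The rate-optimal estimator is an instrumental variable regression of $Y^2/2$ on $Y$ and $Y\eta$, without an intercept. The instruments are the Hermite polynomials $H_3=\eta^3-3\eta$ and $H_4=\eta^4-6\eta^2+3$. The coefficient on $Y$, truncated to $[-\bar C,\bar C]$, estimates the frontier level. The lower bound shows that no use of higher moments, or of the full distribution, can improve the threshold $n^{-1/8}$.

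\section{Conclusions}\label{sec:concl}

In the folded frontier model, dependence between regressors and inefficiency can take the place of parametric error laws. Under the conditions stated above, it identifies the model nonparametrically. With a known fold and a linear index, it also delivers the frontier and the distribution of baseline inefficiency at the parametric rate.

The results have limits. The noise must have the same law at all values of the regressors and instruments. The $\sqrt n$ results use the absolute value link, and they exclude the case in which environmental variables are included but $\delta=0$. We do not claim semiparametric efficiency, and we give no rates for an unknown link or for firm-level scores. We have not studied finite-sample performance. Theorem \ref{thm:weak} implies that large samples will be needed when endogeneity is weak.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

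Acerenza, S. and Rosas, F. (2026). Stochastic frontier meets breakdown frontier. arXiv:2604.26088.

Aigner, D., Lovell, C.A.K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{J. Econometrics} 6.

Amsler, C., Prokhorov, A. and Schmidt, P. (2016). Endogeneity in stochastic frontier models. \emph{J. Econometrics} 190.

Amsler, C., Prokhorov, A. and Schmidt, P. (2017). Endogenous environmental variables in stochastic frontier models. \emph{J. Econometrics} 199.

Battese, G. and Coelli, T. (1988). Prediction of firm-level technical efficiencies with a generalized frontier production function and panel data. \emph{J. Econometrics} 38.

Ben-Moshe, D. and Genesove, D. (2025). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Bierens, H. (1982). Consistent model specification tests. \emph{J. Econometrics} 20.

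Centorrino, S. and Parmeter, C.F. (2026). Recent advances in causal analysis of the stochastic frontier model. arXiv:2604.19693.

Centorrino, S. and P\'erez-Urdiales, M. (2023). Maximum likelihood estimation of stochastic frontier models with endogeneity. \emph{J. Econometrics} 234. arXiv:2004.12369.

Dom\'inguez, M. and Lobato, I. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72.

Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106.

Elandt, R. (1961). The folded normal distribution: two methods of estimating parameters from moments. \emph{Technometrics} 3.

Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. \emph{J. Amer. Statist. Assoc.} 115.

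Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statist. Probab. Lett.} 68.

Heckman, J. and Honor\'e, B. (1990). The empirical content of the Roy model. \emph{Econometrica} 58.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. \emph{J. Econometrics} 184.

Lavergne, P. and Patilea, V. (2013). Smooth minimum distance estimation and testing with conditional estimating equations: uniform in bandwidth theory. \emph{J. Econometrics} 177.

Newey, W., Powell, J. and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica} 67.

Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.

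Schennach, S. (2013). Regressions with Berkson errors in covariates: a nonparametric approach. \emph{Ann. Statist.} 41.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. \emph{Statist. Probab. Lett.} 80.

Simar, L., Lovell, C.A.K. and Vanden Eeckaut, P. (1994). Stochastic frontiers incorporating exogenous influences on efficiency. Discussion paper, Universit\'e catholique de Louvain.

Stoker, T. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica} 54.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, L. (2004). Estimation of nonlinear models with Berkson measurement errors. \emph{Ann. Statist.} 32.

Zhang, X. (2026). Incidental parameters and singular information in panel stochastic frontier models. arXiv:2612.20451.
\par}

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}
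\setcounter{equation}{0}

\section{Main Proofs}\label{sec:app}

We use three standard facts.
\begin{itemize}
\item[(F1)] A function that is analytic on $\re z>0$, continuous on $\re z\ge0$ and zero on a segment of the imaginary axis is identically zero. This follows from Schwarz reflection.
\item[(F2)] If $h\in L^1(\R)$ has a Fourier transform without zeros, $u$ is bounded, and $u*h=0$, then $u=0$ almost everywhere (Wiener's theorem; Rudin, 1991, Ch.\ 9).
\item[(F3)] A Vapnik--Chervonenkis (VC) class of functions with a square-integrable envelope is Donsker. So is a square-integrable class that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant (van der Vaart, 1998, Ch.\ 19).
\end{itemize}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{thm:id}}

\begin{lemma}\label{lem:rank}
For any random variable $e$ and any nondegenerate interval $I$, the functions $s\mapsto E\exp(-z|s+e|)$, $z>0$, span an infinite-dimensional space of functions on $I$.
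\end{lemma}

\begin{proof}
We may take $I$ compact. Call these functions $\Lambda(z,\cdot)$, and suppose that their complex span $\mathcal E$ has finite dimension. The map $z\mapsto\Lambda(z,\cdot)$, with values in the Banach space $C(I)/\mathcal E$, is analytic on $\re z>0$, continuous on $\re z\ge0$, and zero for $z>0$. It therefore vanishes on $\re z\ge0$. Hence $\mathcal E$ contains
\[
s\mapsto\Lambda(it,s)+\Lambda(-it,s)=2\re\{\exp(its)\,E\exp(ite)\}
\]
for all real $t$. For small $t>0$ these are nonzero sinusoids with distinct frequencies. They are linearly independent on $I$, which is a contradiction.
\end{proof}

Tildes denote the second structure.

\emph{Step 1: reduction to one unknown function.} Let $L_d(z)=E[\exp(-zU)\mid D=d]$ for $\re z\ge0$. By continuity, the two conditional characteristic functions of $Y$ agree at every $d$ in the support of $D$. Thus, for imaginary $z$,
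\begin{equation}\label{eq:cf}
\exp(z\mu(d))\,E[\exp(zv)]\,L_d(z)=\exp(z\tilde\mu(d))\,E[\exp(z\tilde v)]\,\tilde L_d(z).
\end{equation}
Cross-multiply these equations at two points $d,d'$, and cancel the noise factors, which are nonzero near $z=0$. This gives
\[
\exp\{z(\mu(d)+\tilde\mu(d'))\}L_d(z)\tilde L_{d'}(z)=\exp\{z(\tilde\mu(d)+\mu(d'))\}\tilde L_d(z)L_{d'}(z)
\]
on a segment of the imaginary axis, and by (F1) on $\re z\ge0$. Zero belongs to the support of $U$ given $D=d$, so $z^{-1}\log L_d(z)\to0$ as $z\to+\infty$, and likewise for $\tilde L_d$. (This classical way of locating an endpoint is also used by Zhang, 2026, in a panel model.) The two exponents must then be equal. Consequently there is a function $A>0$, not depending on $d$, such that
\begin{equation}\label{eq:ratio}
\tilde L_d(z)=A(z)L_d(z)\quad\text{for all }d\text{ and all }z>0,\qquad A(0+)=1.
\end{equation}

It suffices to prove that $A\equiv1$. The conditional laws of $U$ then agree. By (F1), $L_d$ is nonzero on a dense subset of the imaginary axis, so \eqref{eq:cf} shows that $\mu(d)+v$ and $\tilde\mu(d)+\tilde v$ have the same law. Since $Ev=E\tilde v=0$, the theorem follows.

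From now on we work on the path and suppress the constant value of $Z$. Put
\[
h(s)=f(-s),\qquad k_z(x)=\exp(-z\psi(x)),\qquad \Lambda(z,s)=(k_z*h)(s).
\]
Then \eqref{eq:ratio} reads
\begin{equation}\label{eq:path}
\tilde\Lambda(z,\tilde s_\tau)=A(z)\Lambda(z,s_\tau).
\end{equation}

\emph{Step 2: class (a).} Absorb the constants $g(Z)$ and $\tilde g(Z)$ into the indices and shocks, so that $\psi(x)=\tilde\psi(x)=|x|$. Since $h$ is continuous, $\Lambda(z,\cdot)$ is $C^2$, and
\begin{equation}\label{eq:ode}
\Lambda''=z^2\Lambda-2zh,\qquad \tilde\Lambda''=z^2\tilde\Lambda-2z\tilde h,
\end{equation}
where primes are derivatives in the second argument.

Say that $s_\tau$ is not constant. By Lemma \ref{lem:rank}, there are $z_0>0$ and a nondegenerate compact interval $I_0$ in the range of $s_\tau$ on which $\Lambda'(z_0,\cdot)\ne0$. Choose a compact interval of values of $\tau$ over which $s_\tau$ has range exactly $I_0$. On that interval, \eqref{eq:path} gives $s_\tau=\chi(\tilde s_\tau)$, where
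\[
\chi(x)=\big(\Lambda(z_0,\cdot)|_{I_0}\big)^{-1}\big(\tilde\Lambda(z_0,x)/A(z_0)\big).
\]
The function $\chi$ is $C^2$ and not constant on the interval traced by $\tilde s_\tau$. Hence there is an open interval $I$ on which $\chi'\ne0$ and $\tilde\Lambda(z,x)=A(z)\Lambda(z,\chi(x))$ for all $z>0$. Differentiating twice and using the first equation in \eqref{eq:ode},
\[
\tilde\Lambda''=\chi'^2\{z^2\tilde\Lambda-2zA(z)\,h\circ\chi\}+(\chi''/\chi')\tilde\Lambda' .
\]
Eliminating $z^2\tilde\Lambda$ with the second equation, we obtain
\begin{equation}\label{eq:ode2}
(1-\chi'^2)\tilde\Lambda''-(\chi''/\chi')\tilde\Lambda'=2z\chi'^2\{\tilde h-A(z)\,h\circ\chi\}.
\end{equation}

Suppose that $\chi'^2\ne1$ at some point, and hence on a subinterval of $I$. There the left side of \eqref{eq:ode2} is a regular second-order linear differential operator applied to $\tilde\Lambda(z,\cdot)$. Its coefficients are continuous and do not depend on $z$. The right side lies in a fixed space of dimension at most two. The functions $\tilde\Lambda(z,\cdot)$ then span a space of dimension at most four, contrary to Lemma \ref{lem:rank}.

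Thus $\chi'^2\equiv1$ and $\chi''\equiv0$ on $I$. Equation \eqref{eq:ode2} now gives $A(z)=\tilde h(x)/h(\chi(x))$. So $A$ is constant, and $A\equiv A(0+)=1$.

\emph{Step 3: expansions for large $z$.} Let $n_j(z)=\int_{-1}^1x^jk_z(x)\,dx$ for $j=0,2$. Fix $x_0\in(0,1)$ and let $\gamma=\inf_{|x|\ge x_0}\psi(x)>0$. Then $k_z\le\exp(-z\gamma)$ outside $(-x_0,x_0)$. Since $\psi\le\gamma/2$ near zero, both $n_0$ and $n_2$ are at least $c\exp(-z\gamma/2)$. Hence the integral of $k_z$ against any integrable function over $|x|\ge x_0$ is $o(n_2)$, and also $o(n_0)$, as $z\to\infty$. Because $x_0$ is arbitrary, $\rho(z):=n_2/(2n_0)\to0$, and the continuity of $h$ gives
\begin{equation}\label{eq:exp0}
\Lambda(z,s)=n_0(z)\{h(s)+o(1)\}
\end{equation}
for each $s$. In class (b), expand $h(s-x)$ to second order in $x$. The linear term integrates to zero because $k_z$ is even. Therefore
\begin{equation}\label{eq:exp2}
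\log\Lambda(z,s)=\log n_0(z)+\log h(s)+\rho(z)\{q(s)+o(1)\},\qquad q=h''/h .
\end{equation}
In both classes (b) and (c), taking the ratio of \eqref{eq:path} at two points of the path and using \eqref{eq:exp0} shows that, for some constant $c_0>0$,
\begin{equation}\label{eq:hh}
\tilde h(\tilde s_\tau)=c_0h(s_\tau)\quad\text{for all }\tau .
\end{equation}

\emph{Step 4: class (c).} Here $\tilde s_\tau=l_1s_\tau+l_0$ with $l_1\ne0$, and $s_\tau$ ranges over $\R$. Replace $\tilde e$ by $(\tilde e+l_0)/l_1$ and $\tilde\psi$ by $\tilde\psi(l_1\,\cdot)$. This leaves the law of $\tilde U$ on the path unchanged and makes $\tilde s_\tau=s_\tau$. By \eqref{eq:hh}, $\tilde h=h$, since both are densities. Then \eqref{eq:path} says that $(\tilde k_z-A(z)k_z)*h=0$. By (F2) and continuity, $\tilde k_z=A(z)k_z$. Evaluating at $x=0$ gives $A(z)=1$.

\emph{Step 5: class (b).} By Step 4, it suffices to show that $\tilde s_\tau$ is an affine function of $s_\tau$. From \eqref{eq:path}, \eqref{eq:exp2} and \eqref{eq:hh}, for all $\tau,\tau'$,
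\[
\tilde\rho(z)\{\tilde q(\tilde s_\tau)-\tilde q(\tilde s_{\tau'})+o(1)\}=\rho(z)\{q(s_\tau)-q(s_{\tau'})+o(1)\}.
\]
Neither $q$ nor $\tilde q$ is constant, because an equation $h''=qh$ with constant $q$ has no positive integrable solution on $\R$. Both indices are onto $\R$. A subsequential limit $\lambda$ of $\rho/\tilde\rho$ can therefore be neither $0$ nor $\infty$, and $\tilde q(\tilde s_\tau)=\lambda q(s_\tau)+\nu$ for a constant $\nu$. By \eqref{eq:hh},
\[
\tilde h''(\tilde s_\tau)=c_0\{\lambda h''(s_\tau)+\nu h(s_\tau)\}.
\]
Differentiating \eqref{eq:hh} in $\tau$ also gives
\begin{equation}\label{eq:hprime}
\tilde h'(\tilde s_\tau)\,\partial_\tau\tilde s_\tau=c_0h'(s_\tau)\,\partial_\tau s_\tau .
\end{equation}
Multiplying the last two equations shows that
\[
\mathcal I(\tau)=\tilde h'(\tilde s_\tau)^2-c_0^2\{\lambda h'(s_\tau)^2+\nu h(s_\tau)^2\}
\]
has derivative zero.

A positive function with bounded second derivative satisfies $h'^2\le2\|h''\|_\infty h$. So $\sqrt h$ is Lipschitz and square-integrable, and $h$ and $h'$ tend to zero at $\pm\infty$. The same holds for $\tilde h$. Letting $\tau\to\infty$ gives $\mathcal I\equiv0$. Now take $\tau$ such that $s_\tau$ maximizes $h$. By \eqref{eq:hh}, $\tilde s_\tau$ maximizes $\tilde h$. Both derivatives vanish there, so $\nu=0$.

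It follows that $|\tilde h'(\tilde s_\tau)|=c_0\sqrt\lambda\,|h'(s_\tau)|$. By \eqref{eq:hprime}, $\sqrt\lambda\,|\partial_\tau\tilde s_\tau|=|\partial_\tau s_\tau|$ wherever $h'(s_\tau)\ne0$. These values of $\tau$ are dense, so the equality holds everywhere. As both indices are monotone, $\tilde s_\tau$ is affine in $s_\tau$. \qed

\subsection{Proof of Theorem \ref{thm:frontier}}

The translation by $t\bar d$ moves $\eta$ to $\eta+t\bar\eta$ for some vector $\bar\eta$ with $a'\bar\eta\ne0$. Along each such line, $g$ is constant and $Q$ is a polynomial in $t$. Assumption \ref{ass:lin}(i)--(ii) implies that $\Var\eta$ and $\Var Z$ are nonsingular. The conditional expectations below are continuous in $D$, so almost sure identities hold on the whole support. If $k=0$, ignore the terms in $\delta$ and $\kappa_2$.

\emph{Step 1: $M$ is not rational.} We claim that $\Delta=0$ if $(Q'\Delta)M(S)$ is a polynomial in $t$ along every such line in the support. If $Q'\Delta\ne0$ at some point of the support, then $M(s)/s$ coincides with a rational function for large $|s|$. A rational function with a finite limit at $+\infty$ has the same limit at $-\infty$. But $M(s)/s\to\pm1$ as $s\to\pm\infty$. Hence $Q'\Delta=0$ on the support, and $\Delta=0$ because $E[QQ']$ is nonsingular.

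\emph{Step 2: uniqueness.} Equation \eqref{eq:moments} follows from Assumption \ref{ass:lin}(i), and gives $E[R(\theta_0,\Gamma)\mid D]=0$. Suppose that $E[R(\tilde\theta,\Gamma)\mid D]=0$, and let $\Delta=\tilde\pi-\pi$. Then
\[
2g(Q'\Delta)M(S)+(Q'\Delta)^2+\kappa_0+g^2(S^2+2\kappa_1S+\kappa_2)
=\tilde\kappa_0+\tilde g^2(\tilde S^2+2\tilde\kappa_1\tilde S+\tilde\kappa_2).
\]
Step 1 gives $\Delta=0$. Comparing the coefficients of $t^2$ gives $g^2(a'\bar\eta)^2=\tilde g^2(\tilde a'\bar\eta)^2$. So $Z'(\tilde\delta-\delta)$ is constant, $\tilde\delta=\delta$, and $\tilde a'\bar\eta=\pm a'\bar\eta$. The coefficients of $t$ give $\tilde a'\eta+\tilde\kappa_1=\pm(a'\eta+\kappa_1)$, so $(\tilde a,\tilde\kappa_1)=\pm(a,\kappa_1)$. What remains is $\kappa_0+g^2\kappa_2=\tilde\kappa_0+g^2\tilde\kappa_2$, which determines the other parameters by Assumption \ref{ass:lin}(iv). The choice of $\Theta$ excludes the minus sign.

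\emph{Step 3: rank.} The derivative of $E[R\mid D]$ at $\theta_0$ in a direction $\dot\theta$ is
\[
2g(Q'\dot\pi)M(S)-\dot\kappa_0-g^2\big\{2Z'\dot\delta\,(S^2+2\kappa_1S+\kappa_2)+2(S+\kappa_1)\eta'\dot a+2S\dot\kappa_1+\dot\kappa_2\big\}.
\]
Suppose that it vanishes. Step 1 gives $\dot\pi=0$. The coefficient of $t^2$ gives $(a'\bar\eta)Z'\dot\delta+\bar\eta'\dot a=0$, so $\dot\delta=0$ and $\bar\eta'\dot a=0$. The coefficient of $t$ then gives $\eta'\dot a+\dot\kappa_1=0$, so $\dot a=0$ and $\dot\kappa_1=0$. Finally $\dot\kappa_0+g^2\dot\kappa_2=0$. Hence $\dot\theta=0$.

\emph{Step 4: limit theory.} Let $\mathcal H$ be the space of complex functions that are square-integrable under the standard normal law on $\R^{\dim D}$, viewed as a real Hilbert space. Let $\varphi(D)\in\mathcal H$ be the function $x\mapsto\exp(ix'D)$. Put
\[
\Psi_n(\theta,\Gamma)=\frac1n\sum_iR_i(\theta,\Gamma)\varphi(D_i),\qquad \Psi=E\Psi_n .
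\]
The criterion in \eqref{eq:est} equals $n^2\|\Psi_n(\theta,\hat\Gamma)\|^2$. By the uniqueness of Fourier transforms, an integrable variable $\xi$ satisfies $E[\xi\varphi(D)]=0$ if and only if $E[\xi\mid D]=0$. Steps 2 and 3 thus show that $\theta_0$ is the only zero of $\Psi(\cdot,\Gamma)$ in $\Theta$, and that $J=\partial_\theta\Psi(\theta_0,\Gamma)$ is injective.

On compact parameter sets, $R$ and its first derivatives are continuous and have square-integrable envelopes, by Assumption \ref{ass:lin}(i)--(ii). The uniform law of large numbers in $\mathcal H$ therefore applies to $\Psi_n$ and to its derivatives. Since $\hat\Gamma$ is consistent, so is $\hat\theta$. Also $E\|\Psi_n(\theta_0,\Gamma)\|^2=ER^2/n$, and $\hat\Gamma$ is asymptotically linear. Expand $\Psi_n$ around $(\theta_0,\Gamma)$ in the first-order condition $\partial_\theta\Psi_n(\hat\theta,\hat\Gamma)^*\Psi_n(\hat\theta,\hat\Gamma)=0$. As $J^*J$ is invertible, we obtain
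\begin{equation}\label{eq:influence}
\hat\theta-\theta_0=-(J^*J)^{-1}J^*\big\{\Psi_n(\theta_0,\Gamma)+\partial_\Gamma\Psi(\theta_0,\Gamma)[\hat\Gamma-\Gamma]\big\}+o_P(n^{-1/2}).
\end{equation}
Up to $o_P(n^{-1/2})$, this is an average of iid centered vectors with finite variance. Finally $EU=-E\eps$, and $\hat\eps_i$ is a polynomial in $(\hat\pi,\hat\Gamma)$. The delta method and the central limit theorem complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:cdf}}

\emph{The identity.} Let $K(x)=P(|S+x|\le u)$ and $\ell(s)=\{f_S(s+u)-f_S(s-u)\}/2$. The function $s\mapsto|s+x|\ell(s)$ and its derivative are integrable, so integration by parts has no boundary terms. It gives
\begin{equation}\label{eq:riesz}
\begin{aligned}
E[\omega_u(S)|S+x|]&=-\int\sgn(s+x)\ell(s)\,ds\\
&=\tfrac12E[\sgn(S+x+u)-\sgn(S+x-u)]=K(x).
\end{aligned}
\end{equation}
Integrate over $x$ with respect to the law $F_e$ of $e$. Since $E[T\mid D]=M(S)$, this proves \eqref{eq:cdf}.

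\emph{Preliminary bounds for part (i).} Theorem \ref{thm:frontier}, the mean value theorem and the moment conditions give
\begin{equation}\label{eq:gen}
\sum_i(\hat S_i-S_i)^2=O_P(1),\qquad\sum_i(\hat T_i-T_i)^2=O_P(1),\qquad\max_i|\hat g_i/g_i-1|=o_P(1).
\end{equation}
Given the estimation sample, the variables $\hat S_i=\hat a'\eta_i-\hat a'(\hat\Gamma-\Gamma)W_i$ are iid. By the Lipschitz condition and the independence of $W$ and $\eta$, their distribution function is uniformly within $O_P(n^{-1/2})$ of that of $S$. The Dvoretzky--Kiefer--Wolfowitz inequality then gives
\begin{equation}\label{eq:dkw}
\sup_x|\hat K(x)-K(x)|=O_P(n^{-1/2}).
\end{equation}

\emph{The weights are small.} Consider the infeasible weights $w_i^\circ=\omega_u(S_i)/N$. By H\"older's inequality, $E[\omega_u(S)^2(1+g^{-2})]<\infty$. So \eqref{eq:gen} gives $\sum_i(w_i^\circ)^2(1+\hat g_i^{-2})=O_P(n^{-1})$.

By \eqref{eq:riesz}, the process $\Xi(x)=\sum_iw_i^\circ|S_i+x|-K(x)$ is centered, and $\Xi(0)=O_P(n^{-1/2})$. It is absolutely continuous, and its derivative is the centered sample mean of $\omega_u(S)\sgn(S+x)$. These functions form a VC class with envelope $|\omega_u(S)|$. By (F3), the derivative is $O_P(n^{-1/2})$ uniformly in $x$. Hence $\sup_x|\Xi(x)|/(1+|x|)=O_P(n^{-1/2})$.

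By the Cauchy--Schwarz inequality, $\sum_i|w_i^\circ||\hat S_i-S_i|=O_P(n^{-1/2})$. Together with \eqref{eq:dkw}, this gives $B(w^\circ)=O_P(n^{-1/2})$. Since $\hat w$ is the minimizer,
\begin{equation}\label{eq:wsmall}
\sum_i\hat w_i^2(1+g_i^{-2})=O_P(n^{-1}),\qquad B(\hat w)=O_P(n^{-1/2}).
\end{equation}

\emph{The error.} Since $F(u)=\int K\,dF_e$ and $M(s)=\int|s+x|\,dF_e(x)$,
\begin{align*}
\hat F(u)-F(u)={}&\sum_i\hat w_i(\hat T_i-T_i)+\sum_i\hat w_i\{M(S_i)-M(\hat S_i)\}+\sum_i\hat w_i\{T_i-M(S_i)\}\\
&+\int\Big\{\sum_i\hat w_i|\hat S_i+x|-\hat K(x)\Big\}dF_e(x)+\int(\hat K-K)\,dF_e .
\end{align*}
The function $M$ is $1$-Lipschitz, so the first two terms are $O_P(n^{-1/2})$ by Cauchy--Schwarz, \eqref{eq:gen} and \eqref{eq:wsmall}. The weights depend only on the estimation sample and on $D_1,\dots,D_N$. Given these, the third term has mean zero and variance at most $\sum_i\hat w_i^2(\Var e+g_i^{-2}Ev^2)=O_P(n^{-1})$. The fourth term is at most $B(\hat w)(1+E|e|)$ in absolute value. The fifth is controlled by \eqref{eq:dkw}. This proves (i).

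\emph{Part (ii).} Formula \eqref{eq:gaussw} is $\omega_u$ for the normal density, so \eqref{eq:cdf} holds for all $u\ge0$. The estimator $\hat\vartheta$ of $\vartheta=(\theta,\Gamma,\sigma)$ is asymptotically linear. Along the segment from $\vartheta$ to $\hat\vartheta$, the fitted values of $S_i$, $\log g_i$ and $\eps_i$ move by $o_P(1)$, uniformly in $i\le n$. So, with probability tending to one, the first two $\vartheta$-derivatives of the $i$th summand of $\tilde F(u)$ are bounded on that segment, uniformly in $u\le\bar u$, by
\[
C(1+|\eps_i|)(1+\|D_i\|)^C\exp\{C(|S_i|+\|Z_i\|)\}.
\]
This bound is square-integrable. Taylor's formula and the uniform law of large numbers give
\[
\tilde F(u)=\frac1n\sum_iT_i\,\omega_u(S_i;\sigma)+\dot F(u)'(\hat\vartheta-\vartheta)+o_P(n^{-1/2})
\]
uniformly in $u\le\bar u$, where the expected gradient $\dot F(u)$ is continuous in $u$. The class $\{T\omega_u(S;\sigma):u\le\bar u\}$ is Lipschitz in $u$ with a square-integrable constant. The claim follows from (F3). \qed

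\subsection{Proof of Proposition \ref{prop:scores}}

After multiplying $s$, $t$ and $e$ by $g$, we may take $g=1$. Fix $s$ and a realization of $(v,e)$. Put $\eps_t=v-|t+e|$, and let $I$ be the segment with endpoints $s$ and $-e$. Its length is $U$, and
\[
\eps_t-|t-s|=\eps_s-2\operatorname{dist}(t,I).
\]
Let $\phi\ge0$ be continuous with compact support, and let $\Phi(x)=\int_{-\infty}^x\phi$. Integrating over $I$ and over the two half-lines outside it,
\[
\int_\R\phi(\eps_t-|t-s|)\,dt=U\phi(\eps_s)+2\int_0^\infty\phi(\eps_s-2x)\,dx=U\phi(\eps_s)+\Phi(\eps_s).
\]
Next, $\exp(-x)(\phi+\Phi/2)(\eps_s-2x)$ is the derivative in $x$ of $-\exp(-x)\Phi(\eps_s-2x)/2$. The same splitting therefore gives
\begin{align*}
\int_\R\exp(-|t-s|)&(\phi+\Phi/2)(\eps_t-|t-s|)\,dt\\
&=\{1-\exp(-U)\}(\phi+\Phi/2)(\eps_s)+\{1+\exp(-U)\}\Phi(\eps_s)/2\\
&=\{1-\exp(-U)\}\phi(\eps_s)+\Phi(\eps_s).
\end{align*}
Take expectations in both identities, using Tonelli's theorem and
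\[
E\phi(\eps_t-|t-s|)=\int\phi(y)f_\eps(y_t|t)\,dy,\qquad E\Phi(\eps_t-|t-s|)=\int\phi(y)G(y_t|t)\,dy .
\]
Since $\phi$ is arbitrary, the two formulas follow. \qed

\subsection{Proof of Proposition \ref{prop:mean}}

Given $(W,\eta_Z,e)$, the variable $g$ is constant, $\zeta$ is standard normal, and $S+e=x_0+\varsigma\zeta$ for a constant $x_0$. The function $x\mapsto\exp(-g|x|)+g|x|$ is $C^2$, with second derivative $g^2\exp(-g|x|)$. Two Gaussian integrations by parts give
\[
E[\{\exp(-U)+U\}(\zeta^2-1)]=\varsigma^2E[g^2\exp(-U)].
\]
Since $v$ is independent of $(D,e)$, it follows that
\[
E[\exp(\eps)(\zeta^2-1-\varsigma^2g^2)]=E[\exp(v)]\,E[\eps(\zeta^2-1)].
\]
Moreover $E[|x_0+\varsigma\zeta|(\zeta^2-1)]$ equals $2\varsigma$ times the standard normal density at $x_0/\varsigma$. Hence $E[\eps(\zeta^2-1)]<0$. The formula now follows from $E\exp(\eps)=E\exp(v)\,E\exp(-U)$.

For the sample analogue, use Taylor's formula as in the proof of Theorem \ref{thm:cdf}(ii), with $\Var\eta$ among the estimated parameters. The envelope is now $C(1+|\eps|+\exp(v))(1+\|D\|)^C\exp(C\|Z\|)$, which is square-integrable. The three sample means are thus asymptotically linear, and the delta method applies. \qed

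\subsection{Proof of Theorem \ref{thm:weak}}

Constants depend only on $\bar C$, and we take $r_0\le1$.

\emph{Upper bound.} Let $H_j$ be the monic Hermite polynomials in $\eta$, and put
\[
A_j=E[YH_j],\qquad B_j=E[Y\eta H_j]=A_{j+1}+jA_{j-1},\qquad C_j=E[Y^2H_j]/2 .
\]
By \eqref{eq:moments}, $E[(Y-\alpha-b\eta)^2\mid\eta]$ is quadratic in $\eta$. It is therefore orthogonal to $H_3$ and $H_4$, which gives
\begin{equation}\label{eq:iv}
C_j=\alpha A_j+bB_j,\qquad j=3,4 .
\end{equation}
We have $M''(s)=2f(-s)$. Gaussian integration by parts gives $A_j=-a^jEM^{(j)}(a\eta)$ for $j=2,3,4$, and $A_5=-a^4E[\eta M^{(4)}(a\eta)]$. Since $f$, $f'$ and $f''$ are Lipschitz,
\begin{gather*}
A_2=-2a^2f(0)+O(r^3),\qquad A_3=2a^3f'(0)+O(r^4),\\
A_4=-2a^4f''(0)+O(r^5),\qquad A_5=O(r^5).
\end{gather*}
Thus $B_3=-6a^2f(0)+O(r^3)$ and $B_4=8a^3f'(0)+O(r^4)$. For $r_0$ small enough,
\[
A_3B_4-A_4B_3=4a^6\{4f'(0)^2-3f(0)f''(0)\}+O(r^7)\ge cr^6 .
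\]

Let $\hat\alpha$ solve the sample version of \eqref{eq:iv}, truncated to $[-\bar C,\bar C]$, with $\hat\alpha=0$ if the system is singular. Its error is at most $2\bar C$, which settles the case $r=0$. Let $r>0$, and let $\Delta$ be the largest absolute error among the six sample moments. Then $E\Delta\le Cn^{-1/2}$.

The four coefficients of the system are $O(r^2)$. So if $\Delta\le c'r^4$ with $c'$ small, the sample determinant is at least $cr^6/2$. By \eqref{eq:iv}, $\xi_j=\hat C_j-\alpha\hat A_j-b\hat B_j$ is $O(\Delta)$. Cramer's rule then gives
\[
|\hat\alpha-\alpha|\le\frac{|\xi_3\hat B_4-\xi_4\hat B_3|}{cr^6/2}\le\frac{C\Delta}{r^4}.
\]
If $\Delta>c'r^4$, the bound $|\hat\alpha-\alpha|\le C\Delta/r^4$ holds by truncation. Taking expectations proves the upper bound. For $EU=\alpha-EY$, subtract the sample mean of $Y$ from $\hat\alpha$.

\emph{Lower bound: construction.} We build pairs of structures with different frontier levels whose conditional densities agree to third order in $r\eta$. For $\theta\in[1,2]$, let $\lambda_1<\lambda_2$ be the roots of $\lambda^2-3\lambda+\theta$. Then $\lambda_1>1/3$ and $\lambda_2-\lambda_1\ge1$. Let $e_\theta$ have the positive even density
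\[
f_\theta(x)=\frac\theta6\cdot\frac{\lambda_2\exp(-\lambda_1|x|)-\lambda_1\exp(-\lambda_2|x|)}{\lambda_2-\lambda_1}.
\]
Direct calculation gives $f_\theta(0)=\theta/6$, $f_\theta'(0)=0$, $f_\theta''(0)=-\theta^2/6$, and
\begin{equation}\label{eq:Ltheta}
L_\theta(z):=E\exp(-z|e_\theta|)=\frac{\theta(z+3)}{3(z^2+3z+\theta)},\qquad E|e_\theta|=\frac3\theta-\frac13 .
\end{equation}
The functions $f_\theta$ and $f_\theta''$ are Lipschitz in $(\theta,x)$, and $f_\theta+|\partial_\theta f_\theta|\le C\exp(-|x|/3)$.

Let $v_0$ have the Student density $k$ with five degrees of freedom. It satisfies $|k^{(j)}|\le Ck$ for $j\le5$, and
\begin{equation}\label{eq:student}
c(1+|u|)^{-6}\le k(y+u)/k(y)\le C(1+|u|)^6 .
\end{equation}
For $\theta,\vartheta\in[1,2]$, take $\eta$, $v_0$, $e_\theta$ and a copy $e'_\vartheta$ of $e_\vartheta$ to be independent, and set
\[
Y=v_0-|e'_\vartheta|-\big|r\eta/\sqrt\theta+e_\theta\big| .
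\]
Call the law of $(Y,\eta)$ $P_{\theta\vartheta}$. This is model \eqref{eq:weak} with
\[
a=r/\sqrt\theta,\qquad b=0,\qquad \alpha=\frac13-\frac3\vartheta,\qquad v=v_0-|e'_\vartheta|+E|e_\vartheta| .
\]
Since $4f_\theta'(0)^2-3f_\theta(0)f_\theta''(0)=\theta^3/12$, all these structures belong to $\mathcal P(r)$ when $\bar C$ is large. We compare $P_{\theta\vartheta}$ with $P_{\vartheta\theta}$.

\emph{Lower bound: matching derivatives.} Put $\phi_\vartheta(y)=Ek(y+|e'_\vartheta|)$, $x=r\eta$ and $s=x/\sqrt\theta$. The density of $Y$ given $\eta$ is
\[
p_{\theta\vartheta}(y,x)=E\phi_\vartheta(y+|s+e_\theta|).
\]
It is even and four times continuously differentiable in $x$, with
\begin{align}
\theta\,\partial_x^2p_{\theta\vartheta}&=E\phi_\vartheta''(y+|s+e_\theta|)+2\phi_\vartheta'(y)f_\theta(s),\label{eq:d2}\\
\theta^2\partial_x^4p_{\theta\vartheta}&=E\phi_\vartheta^{(4)}(y+|s+e_\theta|)+2\phi_\vartheta'''(y)f_\theta(s)+2\phi_\vartheta'(y)f_\theta''(s).\label{eq:d4}
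\end{align}
Set $x=0$ and integrate against $\exp(zy)$ for imaginary $z$. With $\hat k(z)=E\exp(zv_0)$, the transform of $p_{\theta\vartheta}(\cdot,0)$ is $\hat kL_\theta L_\vartheta$. By \eqref{eq:d2} and \eqref{eq:Ltheta}, the transform of $\partial_x^2p_{\theta\vartheta}(\cdot,0)$ is
\[
\frac{\hat kL_\vartheta}\theta\Big(z^2L_\theta-\frac{z\theta}3\Big)=-\frac z{z+3}\,\hat kL_\theta L_\vartheta .
\]
Both transforms are symmetric in $(\theta,\vartheta)$. Hence $p_{\theta\vartheta}-p_{\vartheta\theta}$ and its first three derivatives in $x$ vanish at $x=0$. In particular, when $r=0$ the two structures generate the same law with different values of $\alpha$ and of $EU$.

\emph{Lower bound: conclusion.} By \eqref{eq:d4}, \eqref{eq:student} and the bounds on $f_\theta$, the derivative $\partial_x^4p_{\theta\vartheta}(y,x)$ is Lipschitz in $(\theta,\vartheta)$ with constant $C(1+|x|)^7k(y)$. Taylor's formula gives
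\begin{equation}\label{eq:close}
|p_{\theta\vartheta}-p_{\vartheta\theta}|(y,x)\le C|\theta-\vartheta|\,x^4(1+|x|)^7k(y).
\end{equation}
Also $p_{\vartheta\theta}(y,x)\ge c(1+|x|)^{-6}k(y)$, by \eqref{eq:student}. Therefore
\[
\chi^2(P_{\theta\vartheta},P_{\vartheta\theta})\le C(\theta-\vartheta)^2E[(r\eta)^8(1+|\eta|)^{20}]\le C(\theta-\vartheta)^2r^8 .
\]
Take $\theta=1$ and $\vartheta=1+c''\min\{1,n^{-1/2}r^{-4}\}$. For $c''$ small, the $\chi^2$ divergence between the $n$-fold products, $(1+\chi^2)^n-1$, is at most $1$. Their total variation distance is then at most $1/2$.

The two values of $\alpha$ differ by $3(1-1/\vartheta)\ge\frac32(\vartheta-1)$. By \eqref{eq:close}, the two values of $EY$ differ by at most $Cr^4(\vartheta-1)$. So, for $r_0$ small, the two values of $EU=\alpha-EY$ differ by at least $\vartheta-1$. For any estimator, the sum of the two mean absolute errors is at least the gap between the targets times one minus the total variation distance. This proves both lower bounds. \qed

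\end{document}
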